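\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\bar\phi}
\newcommand{\bP}{\bar P}
\newcommand{\bA}{\bar A}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Sharp Limits to Concentration of the Stationary Distribution on General Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the stationary distribution of a random directed graph with independent arcs can be from that of the expected walk. Suppose that the minimum expected degree $d$ is at least a fixed power of the number $n$ of vertices, and that the singular gap is at least $d^{-o(1)}$. Let the expected degrees vary by a factor of at most $d^{c+o(1)}$, and the entries of the expected walk's stationary distribution by a factor of at most $d^{r+o(1)}$. The worst limiting total variation error is then $0$ for $r<1$ and $1$ for $r\ge2$. For $1\le r<2$ and $c>0$ it is exactly $1/(1+\lceil 1/c\rceil)$. In this middle range, if the degree ratio is at most a constant $\kappa_0>1$, the worst error is asymptotic to $\log\kappa_0/\log d$. We also solve the problem with a mixing time of $d^{o(1)}$ in place of the gap, and we disprove Kenter's conjecture on the singular gap of PageRank.
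\end{abstract}

\section{Introduction}

For a random graph with independent edges and large degrees, the spectrum is close to that of the expected graph \cite{CR,O}. The stationary distribution of a random \emph{directed} graph is more delicate. It is not determined by the degrees, and its \emph{principal ratio}, the largest entry divided by the smallest, can be superexponential in the number of vertices \cite{ACP}.

Motivated by ranking algorithms, Kenter \cite{K} asked when the stationary distribution $\phi$ of a directed graph with arbitrary independent arcs is close to the stationary distribution $\bp$ of the expected walk. His bound on their chi-squared distance is
\[
O\!\left(\kappa\,\rho^{1/2}\,d^{-1/3}\,\sigma^{-1}\right).
\]
Here the expected degrees lie in $[d,\kappa d]$, $\rho$ is the principal ratio of $\bp$, and $\sigma$ is the singular gap of the random walk. Even when $\kappa$ and $\sigma$ are constants, this bound requires $\rho\ll d^{2/3}$.

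Much finer results are known for particular models. The stationary distribution has been studied for the directed Erd\H{o}s--R\'enyi graph by Cooper and Frieze \cite{CF} and by van Belle and Klimovsky \cite{BK}, and for directed configuration models in \cite{BCS,CCPQ,CQ}. Mixing times and spectra of block and Chung--Lu models are treated in \cite{BPQ,HP}. In all of these the expected walk has an explicit low-rank structure. For the general model we know of no earlier determination of how large $\rho$ may be, or of what happens when it is too large.

In this paper we answer both questions, assuming that $d$ is polynomially large (as Kenter does) and that $\sigma\ge d^{-o(1)}$. In the chi-squared norm, the exponent $2/3$ can be raised to $1$ and no further. In total variation there are two thresholds, at $\rho\approx d$ and $\rho\approx d^2$. Between them, the worst limiting error is one of the numbers $\frac12,\frac13,\frac14,\ldots$ or $0$, according to the size of $\kappa$. For bounded $\kappa$ it tends to $0$, but only like $\log\kappa/\log d$. Beyond the second threshold, $\phi$ and $\bp$ can be almost singular, even for almost regular graphs with a constant singular gap.

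The mechanism is as follows. Call an arc steep if $\bp$ falls along it by a factor of about $d$ or more. A steep arc, when present, delivers more mass than its head is supposed to have. We show that below the second threshold this is the only source of error. A typical step raises $\bp$ by a factor of at most about $\kappa$, so the walk needs about $\log d/\log\kappa$ steps to recover from a steep arc. The singular gap forces this number to be rounded up to an integer.

Section \ref{pre} contains notation and Section \ref{main} the main results. Sections \ref{pert}, \ref{conc} and \ref{steep} develop the tools, and Section \ref{proof} proves the upper bounds. The matching examples are in Sections \ref{layer}, \ref{funnel} and \ref{branch}. Section \ref{PR} disproves the conjecture on PageRank made in \cite{K}.

\section{Preliminaries}\label{pre}

Distributions are row vectors, and $G_i$ is the $i$th row of a matrix $G$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_{\TV}=\frac12\|x\|_1$. We often use Schur's bound: a nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$. The second smallest singular value is denoted $\sigma_2$. The letter $C$ denotes absolute constants, which may change from line to line.

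Let $\bA\in[0,1]^{n\times n}$, and let $A$ have independent Bernoulli entries with $\E A=\bA$. Loops are allowed. Let $d\ge3$ and $\kappa d$ be the smallest and largest of all the expected in- and out-degrees. Let $D$ and $\bar D$ be the diagonal matrices of out-degrees and expected out-degrees, and put $P=D^{-1}A$ and $\bP=\bar D^{-1}\bA$. If $i$ has no out-arc, which has probability at most $e^{-d}$, we set $P_i=\bP_i$.

We assume that $\bP$ is irreducible, with stationary distribution $\bp$, and put
\[
\rho=\bp_{\max}/\bp_{\min},\qquad \rho_*=n\bp_{\max}.
\]
The entries of $\bP$ are at most $1/d$, and its column sums are at most $\kappa$. In particular $\bp_{\max}\le1/d$, so
\begin{equation}\label{rhostar}
n\|\bp\|^2\le\rho_*\le\min(\rho,\,n/d).
\end{equation}
Let $\phi$ be a stationary distribution of $P$, chosen arbitrarily if there are several. The errors we study are
\[
\Delta=\|\phi-\bp\|_{\TV}\quad\text{and}\quad\|\phi-\bp\|_{2,\bp},\qquad\text{where }\|x\|_{2,\bp}^2=\sum_i x_i^2/\bp_i .
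\]

The \emph{singular gap} is $\sigma=\sigma_2(I-P)$, as in \cite{K}. (A weighted version is studied by Chatterjee \cite{Ch}.) The \emph{Ces\`aro mixing time} $\tau$ is the least $t$ for which any two rows of $\frac1t\sum_{s<t}P^s$ are within $\frac12$ in total variation. Put $\gamma=\max(\sigma,1/\tau)$.

A \emph{family} is a sequence of matrices $\bA$ with $n\to\infty$ and $d\ge n^k$ for some fixed $k>0$. We write w.h.p.\ for ``with probability tending to $1$''. A family
\begin{itemize}
\item has \emph{type} $(c,r)$ if $\kappa\le d^{c+o(1)}$ and $\rho\le d^{r+o(1)}$;
\item has a \emph{large gap} if $\sigma\ge d^{-o(1)}$ w.h.p.;
\item \emph{mixes rapidly} if $\tau\le d^{o(1)}$ w.h.p.
\end{itemize}

\section{Main Results}\label{main}

\begin{thm}[The worst-case error]\label{T1}
Fix $c,r\ge0$. Among families of type $(c,r)$ with a large gap, the maximum of $\limsup\E\Delta$ is
\[
\begin{cases}
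0&\text{if $r<1$, or if $c=0$ and $r<2$,}\\[3pt]
\dfrac1{1+\lceil1/c\rceil}&\text{if $c>0$ and $1\le r<2$,}\\[9pt]
1&\text{if $r\ge2$.}
\end{cases}
\]
Among rapidly mixing families of type $(c,r)$ the maximum is the same, except that the middle value becomes
\[
\Psi(c,r)=\inf_{\ell\in\{1,2,\ldots\}}\ \frac1\ell\left\lfloor\frac{c\ell+r}{1+c}\right\rfloor .
\]
\end{thm}

\begin{thm}[Comparable degrees]\label{T2}
Fix $\kappa_0>1$ and $\varepsilon>0$, and consider families with $\kappa\le\kappa_0$.
\begin{enumerate}
\item[(a)] Suppose that $\rho\le d^{r+o(1)}$ with $r<2$, and that the family has a large gap or mixes rapidly. Then w.h.p.\ $\Delta\le(1+o(1))\log\kappa_0/\log d$.
\item[(b)] There is a family with $\rho\le d^{1+o(1)}$ and w.h.p.\ $\Delta\ge(1-\varepsilon)\log\kappa_0/\log d$.
\item[(c)] There is a family with $\rho\le d^{2+\varepsilon}$, $n\le d^{3+\varepsilon}$ and w.h.p.\ $\Delta\ge1-\varepsilon$.
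\end{enumerate}
In (b) and (c), w.h.p.\ the graph is strongly connected and aperiodic, $\sigma=\Omega(1)$, and $\tau=O(\log d)$. The implied constants depend on $\kappa_0$ and $\varepsilon$.
\end{thm}

\begin{cor}[No assumption on $\bp$]\label{C1}
Fix $0<k<1$, and consider the families with $d\ge n^{k-o(1)}$ and a large gap. All of them satisfy $\E\Delta\to0$ if and only if $k>1/2$. All of those with bounded $\kappa$ satisfy $\E\Delta\to0$ if and only if $k>1/3$.
\end{cor}

\begin{prop}[The chi-squared norm]\label{chi}
If a family has a large gap and $\rho\le d^{r+o(1)}$ with $r<1$, then w.h.p.\ $\|\phi-\bp\|_{2,\bp}\le d^{(r-1)/2+o(1)}$. The family constructed for Theorem \ref{T2}(b) has $\|\phi-\bp\|_{2,\bp}=\Omega(1)$ w.h.p.
\end{prop}

We comment on the three parameters. The principal ratio decides which regime applies. The degree ratio affects the limiting error only in the middle regime, and is not needed for concentration when $r<1$. The singular gap is, as in \cite{K}, that of the random matrix $P$. When $c<1$, Lemma \ref{norm} below shows that it can equally be checked on $\bP$.

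The gap and the mixing time give different answers. We have $\Psi(c,r)\le c/(1+c)$, with equality when $r\ge1+c$. Whenever the inequality is strict, the infimum is attained and $\Psi$ is rational. For $c=2/5$ and $r=3/2$, the worst error is $1/4$ with a large gap and $2/7$ with rapid mixing.

\section{Perturbation Properties of Random Walks}\label{pert}

A distribution that hardly changes in one step is nearly stationary. The following form of this principle is a variant of \cite[Proposition 1]{K}.

\begin{lem}\label{cauchy}
If $\gamma>0$, every distribution $v$ satisfies $\|v-\phi\|_{\TV}\le\gamma^{-1}\sqrt n\,\|v(I-P)\|$.
\end{lem}

\begin{proof}
Suppose $\sigma>0$, so that $\phi$ spans the left kernel of $I-P$. Write $v=a\phi+y$ with $y\perp\phi$. Then
\begin{equation}\label{proj}
\|y\|\le\sigma^{-1}\|v(I-P)\|,\qquad |1-a|=\Big|\sum_iy_i\Big|\le\|y\|_1 .
\end{equation}
Hence $\|v-\phi\|_1\le2\|y\|_1\le2\sqrt n\,\sigma^{-1}\|v(I-P)\|$.

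Suppose $\tau<\infty$, and let $x=v-\phi$ and $G=\frac1\tau\sum_{s<\tau}P^s$. Since $x$ sums to zero, $\|xG\|_1\le\frac12\|x\|_1$. Also $\|x-xP^s\|_1\le s\|x(I-P)\|_1$, so $\|x-xG\|_1\le\frac\tau2\|v(I-P)\|_1$. Together these give $\|x\|_1\le\tau\|v(I-P)\|_1\le\tau\sqrt n\,\|v(I-P)\|$.
\end{proof}

\section{Concentration after One Step}\label{conc}

We will apply Lemma \ref{cauchy} to the random vector $\bp P$. Approximating $\phi$ by a few steps of the walk from a natural guess is familiar from sparse models \cite{BCS,CQ}. Here one step improves the bound on the residual by a factor $\sqrt d$, whatever the arc probabilities are.

Put $M=\E P$ and $X=P-M$. The rows of $X$ are independent and centered.

\begin{lem}[Moments of a row]\label{mom}
For all $i,j,l$,
\[
|M_{ij}-\bP_{ij}|\le\frac Cd\bP_{ij},\qquad|\E X_{ij}X_{il}|\le\frac Cd\bP_{ij}\big(\bP_{il}+\mathbf 1_{j=l}\big).
\]
Consequently $\E\|X_iG\|^2\le\frac Cd\sum_j\bP_{ij}\|G_j\|^2$ for every deterministic matrix $G$.
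\end{lem}

\begin{proof}
Let $\bar d=\bar D_{ii}$. Let $S$ be a sum of independent Bernoulli variables with $|\E S-\bar d|\le2$, and let $a,b\in\{1,2\}$. The variable $Y=(a+S)/\bar d-1$ has $\E Y=O(1/\bar d)$ and $\E Y^2=O(1/\bar d)$. The difference $(1+Y)^{-b}-(1-bY)$ is $O(Y^2)$ when $Y\ge-\frac12$. Otherwise it is $O(\bar d^2)$, and by the Chernoff bound this case has probability $O(e^{-\bar d/C})$. Thus
\[
\E(a+S)^{-b}=\bar d^{-b}\big(1+O(1/d)\big).
\]
Apply this after conditioning on $A_{ij}=1$, or on $A_{ij}=A_{il}=1$, and recall that the row is empty with probability at most $e^{-d}$. We obtain $\E P_{ij}=\bP_{ij}(1+O(1/d))$ and $\E P_{ij}^2\le C\bP_{ij}/d$, and also $\E P_{ij}P_{il}=\bP_{ij}\bP_{il}(1+O(1/d))$ for $j\ne l$. These give the first two claims. For the last, expand the square and use $(\sum_j\bP_{ij}\|G_j\|)^2\le\sum_j\bP_{ij}\|G_j\|^2$.
\end{proof}

\begin{lem}[Residuals]\label{res}
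We have $\E\|\bp(I-P)\|^2\le C\|\bp\|^2/d$ and $\E\|\bp P(I-P)\|^2\le C\|\bp\|^2/d^2$.
\end{lem}

\begin{proof}
Write $\bp(P-I)=w+\bp X$, where $w=\bp(M-\bP)$. By Lemma \ref{mom}, $|w_j|\le C\bp_j/d$ and $\E\|X_i\|^2\le C/d$. Since $\E\|\bp X\|^2=\sum_i\bp_i^2\,\E\|X_i\|^2$, the first claim follows. In particular $\E\|\bp P\|^2\le C\|\bp\|^2$.

For the second claim, decompose
\[
\bp(P-I)P=wP+\bp XM+\sum_{i\ne j}\bp_iX_{ij}X_j+\sum_i\bp_iX_{ii}X_i .
\]
We show that each term has mean square norm at most $C\|\bp\|^2/d^2$.

The first term is entrywise at most $(C/d)\bp P$ in absolute value. For the second, $\|M_j\|^2\le C/d$, so Lemma \ref{mom} gives $\E\|X_iM\|^2\le C/d^2$. The vectors $X_iM$ are independent and centered, and the bound follows.

In the third term, two summands are orthogonal in mean unless they have the same unordered pair $\{i,j\}$, because otherwise some row of $X$ occurs exactly once in their inner product. The mean square norm is therefore at most
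\[
2\sum_{i\ne j}\bp_i^2\,\E X_{ij}^2\,\E\|X_j\|^2\le C\|\bp\|^2/d^2 .
\]

The summands of the fourth term are independent, and $\E\|X_{ii}X_i\|^2\le4\,\E X_{ii}^2\le C/d^2$. This bounds its variance. The $j$th coordinate of its mean has absolute value at most $\frac Cd\sum_i\bp_i\bP_{ij}=C\bp_j/d$.
\end{proof}

Let $Q_{ij}=\bp_i\bP_{ij}$. This is a probability measure on pairs of vertices, and both of its marginals are $\bp$. Call $(i,j)$ \emph{$\eta$-steep} if $\bp_i>\eta d\,\bp_j$, and let $p_\eta$ be the $Q$-measure of the $\eta$-steep pairs.

\begin{prop}\label{finite}
Let $1/d\le\eta\le1$ and $\varepsilon>0$. With probability at least $1-\varepsilon$,
\[
\Delta\le p_\eta+\frac C\varepsilon\left(\sqrt\eta+\frac{\sqrt{\rho_*}}{\gamma d}\right).
\]
\end{prop}

\begin{proof}
Let $v=\bp P$. Lemmas \ref{cauchy} and \ref{res}, with \eqref{rhostar}, give $\E[\gamma\|v-\phi\|_{\TV}]\le C\sqrt{\rho_*}/d$.

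Let $u_j=\sum'_i\bp_iP_{ij}$ and $\bar u_j=\sum'_iQ_{ij}$, where the sums run over those $i$ for which $(i,j)$ is not $\eta$-steep. Since $u_j\le v_j$ and $\bar u_j\le\bp_j$,
\[
\|v-\bp\|_{\TV}=\sum_j(\bp_j-v_j)_+\le\sum_j(\bp_j-\bar u_j)+\|u-\bar u\|_1=p_\eta+\|u-\bar u\|_1 .
\]
By Lemma \ref{mom}, $|\E u_j-\bar u_j|\le C\bp_j/d$ and $\operatorname{Var}u_j\le\frac Cd\sum'_i\bp_iQ_{ij}\le C\eta\bp_j^2$. Hence $\E\|u-\bar u\|_1\le C\sqrt\eta$. Two applications of Markov's inequality finish the proof.
\end{proof}

We also need a standard estimate to compare the gaps of $P$ and $\bP$. A subscript $T$ denotes restriction to the rows in $T$.

\begin{lem}\label{norm}
In a family, suppose that $\bA_T$ has row and column sums at most $\kappa'd$, where $\kappa'\ge1$. Then w.h.p.\ $\|P_T-\bP_T\|=O(\sqrt{\kappa'\log n/d})$.
\end{lem}

\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tr}. Let $Z_s$ be independent centered matrices of norm at most $1$, with at most $n$ rows and columns. If $\sum\E Z_sZ_s^*$ and $\sum\E Z_s^*Z_s$ have norm at most $V$, then
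\[
\mathbb P\Big(\big\|\textstyle\sum Z_s\big\|\ge t\Big)\le2n\exp\big(-t^2/(2V+2t/3)\big).
\]
Taking one matrix for each entry and $V=\kappa'd$ gives $\|A_T-\bA_T\|=O(\sqrt{\kappa'd\log n})$ w.h.p. By the Chernoff bound, w.h.p.\ $\|D^{-1}\bar D-I\|=O(\sqrt{\log n/d})$. Now use $P-\bP=D^{-1}(A-\bA)+(D^{-1}\bar D-I)\bP$ and $\|\bP_T\|\le\sqrt{\kappa'}$.
\end{proof}

\section{The Frequency of Steep Arcs}\label{steep}

It remains to bound $p_\eta$, which depends only on $\bP$. The degree ratio enters through
\begin{equation}\label{up}
\sum_{i,j}Q_{ij}\frac{\bp_j}{\bp_i}=\sum_j\bp_j\sum_i\bP_{ij}\le\kappa .
\end{equation}

\begin{lem}\label{jensen}
If $\eta d>e$, then $p_\eta\le\log\kappa/\log(\eta\kappa d/e)$.
\end{lem}

\begin{proof}
Under $Q$, the variable $Y=\log(\bp_j/\bp_i)$ has mean zero. Put $a=\log(\eta d)>1$ and $p=p_\eta=Q(Y<-a)$. Then $p<1$ and $\E[Y\mid Y\ge-a]\ge pa/(1-p)$. By \eqref{up} and Jensen's inequality,
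\[
\log\kappa\ge\log(1-p)+\frac{pa}{1-p}\ge\frac{p(a-1)}{1-p}.
\]
Solving for $p$ gives the claim.
\end{proof}

To obtain the exact constants in Theorem \ref{T1} we pass to a limit. For the rest of this section, consider a family with $\kappa\le d^{c+o(1)}$ and $\rho_*\le d^{r+o(1)}$, where $r<2$. Define the \emph{height} of $i$ by
\[
H_i=\log(n\bp_i)/\log d .
\]
Then $H_i\le r+o(1)$. For fixed $\varepsilon>0$ we have $\bp\{i:H_i<-\varepsilon\}\le d^{-\varepsilon}$, and \eqref{up} gives $Q(H_j>H_i+c+\varepsilon)\to0$. Passing to a subsequence, we may therefore assume that the law of $(H_i,H_j)$ under $Q$ converges weakly to a probability measure $\mu$. This measure has equal marginals and is supported in
\[
\{(x,y)\in[0,r]^2:\ y\le x+c\}.
\]

A point $(x,y)$ of the support of $\mu$ is a \emph{rise} if $y>x$, and a \emph{drop} if $y\le x-1$. Its \emph{span} is the open interval with endpoints $x$ and $y$. Let $p$ be the $\mu$-measure of the set of drops. Call a real number $h$ \emph{regular} if it is not an atom of the marginal. Equality of the marginals gives
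\begin{equation}\label{cross}
\mu(x<h<y)=\mu(y<h<x)\qquad\text{for regular }h .
\end{equation}

\begin{lem}\label{psi}
We have $p\le\Psi(c,r)$. In particular, $p=0$ if $r<1$ or $c=0$.
\end{lem}

\begin{proof}
Since the marginals agree, there is a stationary Markov chain $x_0,x_1,\ldots$ whose consecutive pairs have law $\mu$. If $j$ of its first $\ell$ steps are drops, then $-r\le x_\ell-x_0\le c(\ell-j)-j$. So $j\le\lfloor(c\ell+r)/(1+c)\rfloor$, while $\E j=\ell p$. For the last claim take $\ell=1$ or let $\ell\to\infty$, respectively.
\end{proof}

The next lemma is the source of the rounding in Theorem \ref{T1}. Its proof shows that a walk with a large singular gap forgets where it came from whenever it climbs past a regular height.

\begin{lem}\label{merge}
Suppose $\bar\sigma=\sigma_2(I-\bP)\ge d^{-o(1)}$. If the spans of two rises intersect, then their union is contained in the span of a single rise.
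\end{lem}

\begin{proof}
Let the rises be $(x,y)$ and $(x',y')$. Nested spans need no argument, so assume $x\le x'$ and $y\le y'$. Choose a regular $h$ in both spans, and let $V^-=\{i:H_i\le h\}$ and $V^+=\{i:H_i>h\}$. For small fixed $\varepsilon>0$, let
\[
S=\{i:H_i<x+\varepsilon\}\subseteq V^-,\qquad S'=\{j:H_j>y'-\varepsilon\}\subseteq V^+ .
\]
Both rises lie in the support of $\mu$. Hence $Q(S\times V^+)$ and $Q(V^-\times S')$ are eventually bounded away from zero.

Run the time reversal of $\bP$ from $j$, and let $f_j$ be the probability that its first vertex in $V^-$ belongs to $S$. Then $f=\mathbf 1_S$ on $V^-$, and
\begin{equation}\label{harm}
\bp_jf_j=\sum_iQ_{ij}f_i\qquad(j\in V^+).
\end{equation}
Let $w_j=\bp_jf_j$. The $j$th entry of $w(I-\bP)$ vanishes for $j\in V^+$, and has absolute value at most $\bp_j\le d^h/n$ for $j\in V^-$. Thus $\|w(I-\bP)\|^2\le d^h/n$. Let $\lambda\bp$ be the orthogonal projection of $w$ onto $\bp$, so that $0\le\lambda\le1$. Then
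\[
\sum_j\bp_j^2(f_j-\lambda)^2\le\frac{d^h}{n\bar\sigma^2}.
\]
For each fixed $\varepsilon'>0$, it follows that
\[
\sum_{j:\,H_j>h+\varepsilon'}\bp_j(f_j-\lambda)^2\le d^{-\varepsilon'}\bar\sigma^{-2}\to0 .
\]
Because $h$ is regular, letting $\varepsilon'\to0$ gives $\sum_{j\in V^+}\bp_j|f_j-\lambda|\to0$.

Now subtract $\lambda\bp_j=\lambda\sum_iQ_{ij}$ from \eqref{harm} and sum over $j$ in any set $T\subseteq V^+$. The left side and the terms with $i\in V^+$ are $o(1)$, so
\[
Q(S\times T)=\lambda\,Q(V^-\times T)+o(1).
\]
Taking $T=V^+$ shows that $\lambda$ is eventually bounded away from zero. Taking $T=S'$ then shows the same for $Q(S\times S')$. Hence the closed set $[0,x+\varepsilon]\times[y'-\varepsilon,r]$ has positive $\mu$-measure for every small $\varepsilon$. By compactness, the support of $\mu$ meets $[0,x]\times[y',r]$.
\end{proof}

\begin{lem}\label{round}
Let $c>0$. If $c\ge1$, or if $\sigma_2(I-\bP)\ge d^{-o(1)}$, then $p\le1/(1+\lceil1/c\rceil)$.
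\end{lem}

\begin{proof}
Let $\mathcal O$ be the union of the spans of all rises. If a regular $h$ lies in the span of a drop, then the right side of \eqref{cross} is positive, so $h\in\mathcal O$. Thus $\mathcal O$ covers the span of every drop, up to a countable set.

We claim that the span of every drop meets at least $\lceil1/c\rceil$ components of $\mathcal O$. For $c\ge1$ this is now clear. Otherwise Lemma \ref{merge} applies. A compact interval in $\mathcal O$ is covered by a finite chain of overlapping spans of rises, and hence by the span of a single rise. So every component has length at most $c$, which proves the claim.

Let $\mathcal D_h$ be the set of drops whose span contains $h$. The span of every drop contains the interval $(r-1,1)$, which is nonempty as $r<2$. So $\mathcal D_h$ consists of all drops for $h$ in this interval, and shrinks as $h$ moves away from it in either direction. Therefore, for each component $\mathcal C$ of $\mathcal O$,
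\begin{align*}
\mu(\text{drops whose span meets }\mathcal C)&=\sup_{h\in\mathcal C\text{ regular}}\mu(\mathcal D_h)\\
&\le\mu(\text{rises whose span lies in }\mathcal C),
\end{align*}
where the inequality follows from \eqref{cross}. Summing over $\mathcal C$ gives $\lceil1/c\rceil\,p\le\mu(\text{rises})\le1-p$.
\end{proof}

\section{Proof of the Upper Bounds}\label{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T1}]
We may assume $r<2$. Pass to a subsequence along which $\E\Delta$ tends to its upper limit and the measure $\mu$ exists. In both cases of the theorem, w.h.p.
\begin{equation}\label{small}
\sqrt{\rho_*}/(\gamma d)\le d^{\,r/2-1+o(1)} .
\end{equation}
Apply Proposition \ref{finite} with $\varepsilon=1/\log d$ and $\eta=d^{-a}$, for fixed $0<a<1$. It gives
\[
\lim\E\Delta\le\limsup p_\eta\le\mu(y\le x-1+a).
\]
Letting $a\to0$, we get $\lim\E\Delta\le p$. Lemma \ref{psi} now settles the rapidly mixing case and the cases with value $0$.

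Finally, suppose that the family has a large gap and $c>0$. If $c<1$, then Lemma \ref{norm} gives $\|P-\bP\|\le d^{(c-1)/2+o(1)}$ w.h.p., and hence $\sigma_2(I-\bP)\ge d^{-o(1)}$. So Lemma \ref{round} applies for every $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
Use Proposition \ref{finite} with $\eta=(\log d)^{-6}$ and $\varepsilon=1/\log d$. By \eqref{small}, w.h.p.\ $\Delta\le p_\eta+o(1/\log d)$. Lemma \ref{jensen} gives $p_\eta\le(1+o(1))\log\kappa_0/\log d$.
\end{proof}

These proofs use $\rho$ only through $\rho_*$. If $d\ge n^{k-o(1)}$, then both $\rho_*$ and $\kappa$ are at most $n/d\le d^{1/k-1+o(1)}$. The exponent $1/k-1$ is less than $1$ when $k>1/2$, and less than $2$ when $k>1/3$. This proves the ``if'' parts of Corollary \ref{C1}.

\begin{proof}[Proof of the upper bound in Proposition \ref{chi}]
Write $\bp=a\phi+y$ as in \eqref{proj}. By Lemma \ref{res}, the bound $\|\bp\|^2\le\bp_{\max}$ and Markov's inequality, w.h.p.
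\[
\|y\|_{2,\bp}\le\bp_{\min}^{-1/2}\|y\|\le d^{(r-1)/2+o(1)}.
\]
Also $|1-a|\le\|y\|_1\le\|y\|_{2,\bp}$. The claim follows from $a(\phi-\bp)=(1-a)\bp-y$ and $\|\bp\|_{2,\bp}=1$.
\end{proof}

\section{Example: Layered Graphs}\label{layer}

Our examples share one construction. From now on $d$ runs through the large integers, and we put
\[
\Lambda=d\log d,\qquad\delta=(\log d)^{-2}.
\]
Implied constants may depend on any parameter that is declared fixed.

A \emph{core} is a vertex set $U$ of size $d^{O(1)}$, divided into cyclically ordered layers $U_0,\ldots,U_{L-1}$ with $2\le L=O(\log d)$ and $|U_0|=d$. Arcs go only from each layer to the next. Every vertex has expected out-degree $d$, and every vertex of $U_t$ has expected in-degree $d|U_{t-1}|/|U_t|$. In particular, all arcs from $U_{L-1}$ to $U_0$ have probability $1$. Put $q_*=\max_t|U_{t-1}|/|U_t|$. We say that a set $S$ is \emph{joined uniformly} to a set $S'$ if each arc from $S$ to $S'$ has probability $d/|S'|$.

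Some in-degrees in a core may be very small. To repair this, fix a positive integer $b$ and add a set $W$ of $b|U|$ vertices. For $u\in U$ with expected in-degree $e_u$ in the core, let $s_u=\max(d/b,\,d-e_u)$. Give probability
\begin{itemize}
\item $d/|W|$ to each arc within $W$;
\item $s_u/|W|$ to each arc from $W$ to $u\in U$;
\item $\delta d/|W|$ to each arc from $U_0$ to $W$.
\end{itemize}
We call the result the \emph{completion} of the core. Let $Z$ be the random set of vertices of $U$ that cannot be reached from $U_0$ along arcs of the core, and let
\[
\theta=\frac1L\sum_t\frac{|Z\cap U_t|}{|U_t|}.
\]

\begin{lem}\label{complete}
The completion has minimum expected degree $d$, degree ratio $\kappa\le q_*+1/b$, and principal ratio $\rho\le d^{o(1)}|U|/d$. W.h.p.\ the graph is strongly connected and aperiodic, every vertex has at most $2d$ out-arcs in the core, $\tau=O(L)$, and $\Delta\ge\theta-O(\delta)$.
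\end{lem}

\begin{proof}
In expectation, a vertex of $W$ sends $d$ arcs into $W$ and between $d/b^2$ and $d/b$ arcs into $U$. A vertex $u\in U$ has expected in-degree $\max(e_u+d/b,\,d)$. All remaining expected degrees lie in $[d,(1+\delta)d]$, and those out of $U_1$ equal $d$. This gives the claims about expected degrees.

By the Chernoff bound, w.h.p.\ every vertex has between half and twice its expected number of arcs to and from $W$, and likewise of arcs into $U$. The set $W$ induces a directed Erd\H{o}s--R\'enyi graph of degree $d\gg\log|W|$, which w.h.p.\ is strongly connected and has a loop. Assume these events. Then the whole graph is strongly connected and aperiodic.

The following applies to both $P$ and $\bP$. Each step out of $U_{L-1}$ lands uniformly on $U_0$; call it a renewal. From $W$ the walk enters $U$ with probability $\Omega(1)$ per step. From $U_0$ it enters $W$ with probability $\Theta(\delta)$. From every other layer it moves forward. So the expected time to the next renewal is $O(L)$ from any start. The $t$-step Ces\`aro average from any start is therefore within $O(L/t)$ of the one started uniformly on $U_0$, and $\tau=O(L)$.

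The stationary distribution is the normalized expected occupation measure of an excursion between renewals. With probability $1-O(\delta)$, the excursion visits each layer once, using only arcs of the core. Otherwise its conditional expected length is $O(L)$. Its mean length is thus $L(1+O(\delta))$, and $\phi(Z)=O(\delta)$.

The expected walk on the core carries the uniform distribution on each layer to that on the next. Hence
\[
\bp_u\ge\frac{1-O(\delta)}{L|U_t|}\quad(u\in U_t),\qquad\bp_w=\Omega\Big(\frac\delta{L|W|}\Big)\quad(w\in W).
\]
So $\Delta\ge\bp(Z)-\phi(Z)\ge\theta-O(\delta)$. The bound on $\rho$ follows since $\bp_{\max}\le1/d$.
\end{proof}

Our first example arranges steep steps according to a mechanical word \cite{MH}, and obtains the layer sizes from Lindley's recursion \cite{Li}.

\begin{proof}[Proof that $\Psi(c,r)$ is attained, for $c>0$ and $1\le r<2$]
Fix a fraction $0<a/L\le\Psi(c,r)$. Call $t\in\mathbb Z$ \emph{marked} if $\lfloor(t+1)a/L\rfloor>\lfloor ta/L\rfloor$. This pattern has period $L$, with $a$ marks per period. Put $\xi_t=1$ for marked $t$, and $\xi_t=-c$ otherwise.

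Any $\ell$ consecutive integers contain at most $\lceil\ell a/L\rceil\le\lfloor(c\ell+r)/(1+c)\rfloor$ marks. So the sum of $\xi_t$ over them is at most $r$. Hence
\[
z_t=\sup_{\ell\ge0}\,(\xi_{t-\ell}+\cdots+\xi_{t-1})
\]
has period $L$, lies in $[0,r]$, and obeys $z_{t+1}=\max(z_t+\xi_t,0)$. Subtract its minimum and shift the indices so that $z_0=0$. Then $z_{t+1}\ge z_t-c$ for all $t$, and $z_{t+1}=z_t+1$ for marked $t$.

Take layers of sizes $|U_t|=\lceil d\Lambda^{z_t}\rceil$, each joined uniformly to the next. By Lemma \ref{complete}, the completion has type $(c,r)$ and w.h.p.\ $\tau=O(1)$. For marked $t$, w.h.p.\ at most $2d|U_t|=o(|U_{t+1}|)$ vertices of $U_{t+1}$ receive an arc of the core. So $\Delta\ge a/L-o(1)$ w.h.p.

Now let $a/L$ tend to $\Psi(c,r)$ sufficiently slowly as $d\to\infty$. This gives a rapidly mixing family of type $(c,r)$, with $n\le d^4$, that attains $\Psi(c,r)$.
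\end{proof}

\section{Example: The Funnel}\label{funnel}

To obtain a large singular gap, we make the layers shrink geometrically towards $U_0$. A core \emph{ends in a funnel} of ratio $q$ if its layers are, in order, $U_0=F_0$, then some layers with union $B$ (possibly empty), and then $F_m,\ldots,F_1$. Here $|F_t|=\lceil dq^t\rceil$, and the layer before each $F_t$ is joined uniformly to $F_t$. Below, $\bP_{SS'}$ is the submatrix with rows in $S$ and columns in $S'$.

\begin{lem}\label{gap}
Suppose that a core ends in a funnel of ratio $q\ge1+\Omega(1)$, that $|U_1|/d\to\infty$, and that $\|\bP_{BB}\|\le1-\Omega(1)$. Then its completion has $\sigma_2(I-\bP)=\Omega(1)$.
\end{lem}

\begin{proof}
Let $f$ be a column vector with mean zero on $F_m$, and let $g=(I-\bP)f$. Such vectors $f$ form a hyperplane. By the min-max principle, it suffices to show that $\|f\|=O(\|g\|)$.

Let $a_t$ be the mean of $f$ on $F_t$. For $1\le t\le m$ we have $f=g+a_{t-1}$ on $F_t$, and so $|a_t-a_{t-1}|\le\|g_{F_t}\|/\sqrt{|F_t|}$. Since $a_m=0$,
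\[
\|f_{F_t}\|\le\|g_{F_t}\|+\sum_{s=t}^m\sqrt{\frac{|F_t|}{|F_s|}}\,\|g_{F_s}\|\le3\sum_{s=t}^mq^{(t-s)/2}\|g_{F_s}\| .
\]
The geometric weights have bounded sum. By Young's inequality, $f$ has norm $O(\|g\|)$ on $F_1\cup\cdots\cup F_m$.

Using $a_m=0$ again, $f_B=g_B+\bP_{BB}f_B$, so $\|f_B\|=O(\|g\|)$. The rows of $\bP$ indexed by $U_0$ have column sums at most $\max(d/|U_1|,\delta)=o(1)$. Thus $\|f_{U_0}\|\le\|g\|+o(\|f\|)$. Finally, $\|\bP_{WW}\|\le1/(1+b^{-2})$ and $\|\bP_{WU}\|\le1$, so $\|f_W\|=O(\|g\|+\|f_U\|)$. Altogether $\|f\|\le O(\|g\|)+o(\|f\|)$, as required.
\end{proof}

Now take $B$ empty and $q=\Lambda^{1/m}$, where $1\le m=O(\log d)$. Then $L=m+1$ and $|F_m|=\lceil d^2\log d\rceil$. W.h.p.\ the core has at most $2d^2$ arcs out of $U_0$, so they miss almost all of $F_m$. Lemma \ref{complete} gives
\begin{equation}\label{fun1}
n=O(d^2\log d),\qquad\rho\le d^{1+o(1)},\qquad\kappa\le(1+1/d)\,q+1/b,
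\end{equation}
and w.h.p.
\begin{equation}\label{fun2}
\Delta\ge\frac{1-o(1)}{m+1}.
\end{equation}

The rows of $P$ and $\bP$ indexed by $F_1$ coincide. Lemma \ref{norm} applies to the other rows, with $\kappa'=O(1)$ if $m=1$ and $\kappa'=O(\sqrt\Lambda)$ if $m\ge2$. So w.h.p.\ $\|P-\bP\|=o(1)$, and Lemma \ref{gap} gives $\sigma=\Omega(1)$.

Three choices of $m$ in \eqref{fun1} and \eqref{fun2} now give three of our lower bounds.
\begin{itemize}
\item The choice $m=\lceil1/c\rceil$ gives a family of type $(c,1)$ with a large gap. It attains the middle value $1/(1+\lceil1/c\rceil)$ in Theorem \ref{T1}.
\item The choice $m=1$ shows that $k>1/2$ is necessary in the first part of Corollary \ref{C1}.
\item Fix $q_0\in(1,\kappa_0)$ with $\log q_0>(1-\varepsilon)\log\kappa_0$, and fix $b$ with $q_0+1/b<\kappa_0$. The choice $m=\lceil\log\Lambda/\log q_0\rceil$ proves Theorem \ref{T2}(b).
\end{itemize}

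\begin{proof}[Proof of the lower bound in Proposition \ref{chi}]
Let $S=F_m\setminus Z$, and use the excursions from Lemma \ref{complete}. W.h.p.\ $\phi(S)\ge(1-o(1))/L$ and $|S|\le2|F_m|/\log d$. An excursion visits $F_m$ at most once, and $\bp$ is constant on $F_m$ by symmetry. So $\bp(S)=O(1/(L\log d))$. By the Cauchy--Schwarz inequality,
\[
\|\phi-\bp\|_{2,\bp}^2\ge\frac{(\phi(S)-\bp(S))^2}{\bp(S)}=\Omega\Big(\frac{\log d}L\Big)=\Omega(1).\qedhere
\]
\end{proof}

\section{Example: Parallel Branches}\label{branch}

In the funnel, the arcs out of $U_0$ miss most vertices of the next layer. Once $\rho$ may exceed $d^2$, they can miss most of a collection of blocks, each of size at least $d$. The error can then be preserved for many steps.

\begin{proof}[Proof of Theorem \ref{T2}(c)]
Fix $q>1$ and $b$ with $q+1/b<\kappa_0$. Fix also $0<\nu<\min(\varepsilon,1)$ and $\lambda>1$. Put $T=\lfloor\nu\log d/\log\lambda\rfloor$.

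Take $\lceil d^2\log d\rceil$ disjoint branches. Each consists of blocks of sizes $\lceil d\lambda^t\rceil$ for $1\le t\le T$, with each block joined uniformly to the next. Let $U_t$ be the union of the $t$th blocks, and let $B=U_1\cup\cdots\cup U_T$. Join $U_0$ uniformly to $U_1$. End with a funnel of ratio $q$, where $m$ is least such that $|F_m|\ge|U_T|$. Then
\[
|U|=d^{3+\nu+o(1)},\qquad m=(2+\nu+o(1))\frac{\log d}{\log q},\qquad q_*\le q+o(1).
\]
By Lemma \ref{complete}, the completion has $\kappa\le\kappa_0$, $\rho\le d^{2+\varepsilon}$ and $n\le d^{3+\varepsilon}$ for large $d$.

The column sums of $\bP_{BB}$ are at most $1/\lambda+o(1)$, so $\|\bP_{BB}\|\le\lambda^{-1/2}+o(1)$. Lemmas \ref{gap} and \ref{norm} therefore give $\sigma=\Omega(1)$ w.h.p.

W.h.p.\ at most $2d^2$ branches receive an arc from $U_0$, and all the other branches lie in $Z$. Hence
\[
\Delta\ge\frac T{T+m+1}-o(1)=\left(1+\frac{(2+\nu)\log\lambda}{\nu\log q}\right)^{-1}-o(1).
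\]
This exceeds $1-\varepsilon$ if $\lambda$ was chosen close enough to $1$. The remaining assertions follow from Lemma \ref{complete}.
\end{proof}

Take $\kappa_0=2$ and let $\varepsilon\to0$ sufficiently slowly as $d\to\infty$. We obtain a family of type $(0,2)$ that has a large gap and mixes rapidly, with $d\ge n^{1/3-o(1)}$ and $\E\Delta\to1$. This gives the value $1$ in Theorem \ref{T1} and the necessity of $k>1/3$ in Corollary \ref{C1}. The value $0$ is attained by the all-ones matrix. All results of Section \ref{main} are now proved.

\section{Example: PageRank}\label{PR}

Let $P$ be the walk on a fixed directed graph with positive out-degrees, and let $J$ be the all-ones matrix. The PageRank matrix is
\[
R=\frac\alpha{n-1}(J-I)+(1-\alpha)P .
\]
Kenter \cite[Conjecture 1]{K} conjectured that $\sigma_2(I-R)^{-1}\le C/\alpha$ for a universal $C$. Although a single funnel has a constant singular gap, several funnels side by side do not. This disproves the conjecture, already for degrees at most $2$ and any fixed $0<\alpha<1-1/\sqrt2$. A similar competition between in-degree and damping appears in the local estimation of PageRank \cite{TWWY}.

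\begin{thm}
Fix an integer $K\ge2$ and $0<\alpha<1$, and let $\zeta=\frac12+\log_K(1-\alpha)$. For graphs with positive out-degrees and in-degrees at most $K$, the quantity $\sigma_2(I-R)^{-1}$ is $O(1)$ if $\zeta<0$, and $O(n^\zeta)$ if $\zeta>0$. In the second case, the order $n^\zeta$ is attained by arbitrarily large strongly connected graphs with all in- and out-degrees at most $K$.
\end{thm}

\begin{proof}
Put $a=1+\alpha/(n-1)$ and $\beta=(1-\alpha)/a$, so that
\[
I-R=a(I-\beta P)-\frac\alpha{n-1}J .
\]
The matrix $J$ vanishes on the hyperplane of vectors with sum zero, and the column sums of $P^t$ are at most $\min(K^t,n)$. Hence
\[
\sigma_2(I-R)^{-1}\le\|(I-\beta P)^{-1}\|\le\sum_{t\ge0}(1-\alpha)^t\min(K^t,n)^{1/2}.
\]
Since $(1-\alpha)\sqrt K=K^\zeta$, this gives both upper bounds.

For the example, take two complete $K$-ary trees of depth $h$ and identify their leaves. Direct the first tree towards its root and the second away from its root. Add an arc from the first root to the second. Then $n=\Theta(K^h)$.

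Let $v$ be a vertex of depth $2$ in the first tree, and let $u^v$ be the uniform distribution on the leaves below $v$. Put $x^v=\sum_{t=0}^{h-2}\beta^tu^vP^t$. If $v$ and $v'$ are siblings, then $u^vP^{h-1}=u^{v'}P^{h-1}$. So $x=x^v-x^{v'}$, which has sum zero, satisfies $x(I-R)=a(u^v-u^{v'})$. Thus
\[
\|x(I-R)\|=a\sqrt2\,K^{-(h-2)/2},\qquad\|x\|\ge\sqrt2\,\beta^{h-2}.
\]
Two pairs of siblings with different parents give two such vectors. These have disjoint supports, and so do their images. Since $a^h\to1$, we conclude that $\sigma_2(I-R)\le a(\beta\sqrt K)^{-(h-2)}=O(n^{-\zeta})$.
\end{proof}

\section{Conclusion}

For polynomially large degrees and a singular gap of at least $d^{-o(1)}$, we have found how far the principal ratio in Kenter's theorem can be relaxed. The threshold exponent is $1$ in the chi-squared norm, and $2$ in total variation when the degrees are comparable. Proposition \ref{finite} and Lemma \ref{jensen} remain useful for polynomially small gaps, as long as $\gamma\gg\sqrt{\rho_*}/d$. We do not claim that this dependence on the gap is optimal.

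\end{document}
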